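\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{graphicx,amsmath,amssymb,xspace}
\usepackage{hyperref}

\newcommand{\cdl}{$c\mathcal{DL}$\xspace}
\newcommand{\guard}{\mathbin{\rotatebox[origin=c]{-90}{$\bumpeq$}}}
\newcommand{\rep}{\blacktriangleright}
\newcommand{\rec}{\mathit{rec}\,}
\newcommand{\true}{\mathit{true}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\len}{\mathit{len}}
\newcommand{\val}{\mathit{val}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\MC}{\textup{\textsc{Check}}\xspace}
\newcommand{\BL}{\textup{\textsc{Blame}}\xspace}
\newcommand{\SC}{\textup{\textsc{Score}}\xspace}

\begin{document}

\title{The Complexity of Verification and Blame for Two Synchronous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Complexity of Verification and Blame}
\institute{}
\maketitle

\begin{abstract}
When two agents are bound by a contract, one wants to know whether they can
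violate it, and who is then at fault. Kharraz, Azzopardi, Schneider and Leucker
answer both questions for the deontic logic \cdl with automata of exponential
size. We determine the complexity of these questions for agents given as
explicit Moore machines. If both agents are deterministic and have $n$ joint
states, a contract $C$ is satisfied or violated within $|C|\cdot n$ steps or
never. This gives polynomial-time algorithms for the whole logic, and over a
fixed alphabet model checking takes time $O(|C|\cdot n)$. For nondeterministic
agents both problems are PSPACE-complete. The polynomial-time and PSPACE results
extend to a total version of the logic's mistake score. We also classify model
checking and blame for all 64 sets of contract operators: each problem is in NL,
complete for NP or coNP, or PSPACE-complete. The two problems lie on different
levels for exactly one set. With conjunction, sequence and recursion, model
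checking is in NL and blame is PSPACE-complete.
\end{abstract}

\section{Introduction}

A contract between cooperating agents says what each must do, what each must
allow the other to do, and how a lapse can be made good. Before such agents are
deployed, we would like to know whether they can break the contract, whether a
given agent can be the one at fault, and how many lapses that agent can
accumulate.

Kharraz, Azzopardi, Schneider and Leucker~\cite{KASL} introduced the deontic
logic \cdl for these questions. They translate a contract into a deterministic
automaton and compose it with two Moore machines that represent the parties.
This decides model checking and blame at a cost exponential in the contract.
They give no lower bounds, and they leave the analysis of their quantitative
semantics open. We know of no later improvement of these bounds.

We improve their model checking and blame theorems in three ways. Throughout,
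machines are given by their transition tables, and a few clauses of the
semantics are read as specified in Section~\ref{sec:logic}.

First, we remove the exponential cost when the parties are deterministic. If
they have $n$ joint states, a contract $C$ that is ever satisfied or violated is
so within $|C|\cdot n$ steps (Theorem~\ref{thm:cutoff}). This holds although the
contract automaton may visit superpolynomially many states along their single
interaction. Model checking, blame and score analysis are then in polynomial
time, and over a fixed alphabet model checking takes time $O(|C|\cdot n)$
(Theorem~\ref{thm:det}).

Second, for nondeterministic parties all three problems are PSPACE-complete
(Theorem~\ref{thm:pspace}). They are hard already when one party is
deterministic and the other is a fixed machine with two states.

Third, we classify model checking and blame for every subset of the six contract
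operators (Theorem~\ref{thm:class}). Although~\cite{KASL} solves both problems
with essentially the same construction, they turn out to differ. For contracts
built with conjunction, sequence and recursion, model checking is in NL and
blame is PSPACE-complete. To find a violation it suffices to follow one
conjunct. To assign blame, one must also know that no other conjunct was
violated earlier.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:logic} recalls the
logic. Section~\ref{sec:analysis} contains the results,
Section~\ref{sec:related} discusses related work, and
Section~\ref{sec:conclusion} concludes. Every proof that is sketched in the text
is given in full in the appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Traces} Let $\Sigma$ be a finite set of actions. For a party
$p\in\{0,1\}$, the symbol $a_p$ says that $p$ attempts $a$. A \emph{letter} is a
set of such symbols, and $\Gamma$ is the set of letters. An \emph{interaction}
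is a word in $\Gamma^\omega$, with positions numbered from $0$.

\smallskip\noindent
\textbf{Moore Machines} Party $p$ is a machine $M_p$ with a finite state set
$S_p$, an initial state, an output map $\lambda_p:S_p\to2^\Sigma$, and a
transition map $\delta_p:S_p\times2^\Sigma\to2^{S_p}\setminus\{\emptyset\}$. It
is \emph{deterministic} if all values of $\delta_p$ are singletons. In the
\emph{joint state} $(s_0,s_1)$ the machines emit the letter
$\{a_p\mid p\in\{0,1\},\,a\in\lambda_p(s_p)\}$, and each $M_p$ moves to a state
in $\delta_p(s_p,\lambda_{1-p}(s_{1-p}))$. The interactions of $M_0\otimes M_1$
are the words emitted from the initial joint state. We write $n=|S_0|\,|S_1|$.
The maps $\delta_p$ are given as tables, so $|\Gamma|=4^{|\Sigma|}$ is
polynomial in the size of the input.

\smallskip\noindent
\textbf{Regular Expressions} Expressions are built by choice ($+$), sequence
($;$) and Kleene plus from \emph{atoms}, which are Boolean formulas over the
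symbols $a_p$. We write $r^k$ for $k$ copies of $r$ in sequence, omitted if
$k=0$. On an interaction, $r$ \emph{matches} after $d$ letters if the prefix of
length $d$ is the shortest prefix in $L(r)$. If no prefix is in $L(r)$, then $r$
\emph{fails} after $d$ letters for the least $d\geq1$, if any, such that the
prefix of length $d$ has no extension in $L(r)$. These events correspond to
$TL(r)$ and $\overline{cl}(r)$ in~\cite{KASL}.

Thompson's automaton for $r$~\cite{Thompson} has size $O(|r|)$, one edge for
each occurrence of an atom, and otherwise only $\varepsilon$-edges. We obtain
$A_r$ from it by deleting the edges with unsatisfiable atoms, and then the edges
whose target cannot reach the final state. Thus a nonempty word is a prefix of a
word of $L(r)$ iff some path of $A_r$ from the initial state reads it.

\smallskip\noindent
\textbf{Complexity} Hardness refers to polynomial-time many-one reductions. We
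use that truth of prenex quantified Boolean formulas (QBF) with a CNF matrix is
PSPACE-complete~\cite{SM}, that NPSPACE${}={}$PSPACE~\cite{Savitch}, and that
NL${}={}$coNL~\cite{Immerman,Szel}. By the last fact, an NL algorithm may branch
on any NL property of its input and work tape.

\section{The Deontic Logic}\label{sec:logic}

We recall \cdl~\cite{KASL}, treating sequence, reparation and triggering as
three kinds of \emph{stage}.

\begin{definition}[Syntax]
Norms $N$, stages $\sigma$ and contracts $C$ are given by
\begin{align*}
N &::= O_p(a)\mid F_p(a)\mid P_p(a)\mid\top\mid\bot\\
\sigma &::= (C\,;\,\cdot)\mid(C\rep\cdot)\mid(\langle r\rangle\,\cdot)\\
C &::= N\mid C\wedge C\mid r\guard C\mid\sigma(C)\mid
       \rec X.\,\sigma_1(\cdots\sigma_k(X)\cdots)\qquad(k\geq1).
\end{align*}
\end{definition}

The last form is tail recursion, and we call it a \emph{loop}. The paper
\cite{KASL} restricts loops further. Our upper bounds do not need its
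restrictions, and our lower bounds respect them. The operators $;$ and $\rep$
associate to the right.

The \emph{head} of a stage is the contract or expression written in it. A
\emph{chain} is a contract $\sigma(C)$ or a loop. The \emph{components} of
$\sigma(C)$ are the head of $\sigma$ and $C$, and those of a loop are the heads
of its stages. Subcontracts and components are always understood as occurrences.
The size $|C|$ counts all nodes of the syntax tree, including those inside
expressions.

\subsection{Informative Semantics}

The \emph{run} of a contract on an interaction either continues forever, or ends
after $d\geq1$ letters with the \emph{verdict} satisfied or violated. We call
$d$ its \emph{duration}. These two cases of a finite run are written
$\vec w_0^{\,d-1}\models_s C$ and $\vec w_0^{\,d-1}\models_v C$
in~\cite{KASL}. An expression has a run in the same sense, with the verdicts
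match and failure.

A norm ends after one letter. The obligation $O_p(a)$ is violated unless both
parties attempt $a$. The prohibition $F_p(a)$ is violated if both do. The
permission $P_p(a)$ is violated if $p$ attempts $a$ and $1-p$ does not. The norm
$\bot$ is always violated. In all other cases a norm is satisfied.

A conjunction runs both operands in parallel. It is violated as soon as one of
them is, and satisfied once both have been satisfied. The contract $r\guard C$
runs $r$ and $C$ in parallel. If $C$ ends strictly before $r$, it ends at that
moment with the verdict of $C$. Otherwise it is satisfied when $r$ ends, if $r$
does.

A chain runs its components one after another, starting each at the position
that follows the end of the previous one. When a head ends, the following table
applies.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
stage & control moves on if & otherwise the chain ends and is\\
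\hline
$C\,;\,\cdot$ & $C$ is satisfied & violated\\
$C\rep\cdot$ & $C$ is violated & satisfied\\
$\langle r\rangle\,\cdot$ & $r$ matches & satisfied\\
\hline
\end{tabular}
\end{center}
In $\sigma(C)$, control moves on to $C$, whose verdict is that of the chain. In
a loop it moves from $\sigma_i$ to $\sigma_{i+1}$, and from $\sigma_k$ back to
$\sigma_1$.

\subsection{Blame Assignment}

A violated $O_p(a)$ blames $p$ if $p$ did not attempt $a$, and $1-p$ otherwise.
A violated $F_p(a)$ blames $p$, a violated $P_p(a)$ blames $1-p$, and $\bot$
blames nobody. A violated chain or guarded contract blames the same parties as
the subcontract whose violation ends it.

A running conjunction is \emph{in conflict} at a position if, given the earlier
letters, every letter of $\Gamma$ would violate it there. A conjunction that is
violated while in conflict blames nobody. Any other violated conjunction blames
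the parties blamed by the operands that are violated at that position.

\begin{remark}
We have fixed the reading of~\cite{KASL} in four places. An expression may fail
on the first letter. A guarded contract is satisfied at most once, as the
uniqueness lemma of~\cite{KASL} requires. Blame passes through sequences, as in
its examples, although its blame table has no clause for them. Finally, a
conjunction assigns blame only at its violation, as required by its proposition
that blame implies violation.
\end{remark}

\subsection{Quantitative Semantics}

The mistake score counts the norm violations attributed to a party, including
the repaired ones. The rules in~\cite{KASL} leave some cases undefined, such as
a conjunction with two undecided operands. We use the following total version,
on which only our statements about scores depend.

At each position, a running contract has a \emph{charge} for $p$. A norm charges
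$1$ if it blames $p$, and $0$ otherwise. A chain has the charge of its running
component, where expressions charge $0$. The contract $r\guard C$ charges $0$ if
$r$ ends at this position, and has the charge of $C$ otherwise. A conjunction
charges $0$ if it is in conflict, and otherwise the sum of the charges of its
running operands. The \emph{score} of $p$ is the sum of the charges of the whole
contract so far.

\section{Analysis}\label{sec:analysis}

We study three problems, each with input $C$, $M_0$ and $M_1$.
\begin{itemize}
\item \MC: is $C$ violated on no interaction of $M_0\otimes M_1$?
\item \BL: given $p$, does $C$ blame $p$ on some interaction of
$M_0\otimes M_1$?
\item \SC: given $p$ and a number $\theta$ in binary, does the score of $p$
become at least $\theta$ on some interaction of $M_0\otimes M_1$?
\end{itemize}
The first two are the problems decided by the model checking and blame theorems
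of~\cite{KASL}.

\subsection{Contracts to Automata}

The contract automaton can be executed without being built. This is the usual
on-the-fly method~\cite{VW}, applied to the construction of~\cite{KASL}.

\begin{lemma}[Succinct automaton]\label{lem:aut}
The run of $C$ is tracked by a deterministic automaton whose states have
$O(|C|)$ bits. From a state and a letter one can compute, in time polynomial in
$|C|$ and $|\Gamma|$, the verdict or the next state, the blamed parties, and the
charges.
\end{lemma}
\begin{proof}[sketch]
A state marks the running norms and holds a set of states of $A_r$ for each
running expression $r$. See Appendix~\ref{app:aut}. \qed
\end{proof}

Exploring this automaton until a state repeats can be expensive even for
one-state parties.

\begin{example}\label{ex:primes}
Let $\pi_1,\dots,\pi_g$ be the first $g$ primes, let $\Pi\geq2^g$ be their
product, and let
\[
C=\bigwedge_{i\leq g}\rec X.\,O_0(a);
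\underbrace{\top;\dots;\top}_{\pi_i-1};X .
\]
This contract has size $O(g^2\log g)$, and it demands $a$ at the positions
divisible by some $\pi_i$. Suppose that both parties always attempt $a$. For
$0\leq t<t'<\Pi$, choose $i$ with $\pi_i\nmid t'-t$. Choose $j\geq0$ with
$t+j\equiv0\pmod{\pi_i}$ and $t'+j\equiv1\pmod{\pi_k}$ for all $k\neq i$. A
continuation that omits $a$ only at offset $j$ violates $C$ after $t$ letters,
but not after $t'$ letters. Hence every deterministic automaton for $C$ visits
at least $\Pi$ states on this interaction. In particular, the linear bound
stated in~\cite{KASL} for contracts without regular expressions does not hold
in the presence of conjunction.
\end{example}

\subsection{Deterministic Parties}

We show that such long explorations are unnecessary. For an expression $r$, let
$\|r\|$ be one more than its number of atom occurrences. For a contract $C$, let
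$\|C\|$ be its number of norm occurrences plus the sum of $\|r\|$ over its
triggers and guards. Then $\|C\|\leq|C|$.

Let both machines be deterministic. Each joint state $x$ has one successor
$\nxt(x)$, and so determines one interaction. The run of a contract or
expression on that interaction is its \emph{run from $x$}. If this run has
verdict $\gamma$ and duration $d$, its \emph{exit} is the pair
$(\gamma,\nxt^d(x))$.

An induction that bounds single runs loses a factor of $n$ at each nested loop.
We avoid this loss by bounding several runs together.

\begin{lemma}[Distinct exits]\label{lem:exits}
Let $E$ be a contract or an expression. Any family of finite runs of $E$ with
pairwise distinct exits has total duration at most $\|E\|\cdot n$.
\end{lemma}
\begin{proof}
The runs start in distinct joint states, so there are at most $n$ of them. This
settles the case of a norm. We continue by structural induction.

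\emph{Expressions.} Let $H_r$ be the graph on pairs $(q,x)$ of a state of $A_r$
and a joint state. An $\varepsilon$-edge from $q$ to $q'$ gives edges
$(q,x)\to(q',x)$ of weight $0$. An edge with an atom gives an edge
$(q,x)\to(q',\nxt(x))$ of weight $1$ whenever the letter of $x$ satisfies the
atom. At most $(\|r\|-1)n$ edges have weight $1$. Call $(q,x)$ final if $q$ is
final, and let $q_0$ be the initial state of $A_r$.

The run from $x$ matches iff a final vertex is reachable from $(q_0,x)$, and its
duration is then the least weight of a path to such a vertex. Otherwise its
duration is one more than the greatest weight of a path from $(q_0,x)$, the run
being infinite if these weights are unbounded. For each run in the family,
choose a path that attains the respective optimum. It contains no cycle of
positive weight, so it repeats no edge of weight $1$.

Suppose that two chosen paths share a vertex $u$. Each of the two runs matches
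iff a final vertex is reachable from $u$, so their verdicts agree. Both
remainders of the paths are optimal from $u$, so they have the same weight. The
runs then have the same exit, a contradiction. The paths are therefore disjoint,
and the total duration is at most $(\|r\|-1)n+n$.

\emph{Conjunctions.} A finite run of $C_1\wedge C_2$ has the same duration and
exit as the run of some $C_i$ from the same state. Split the family according to
a choice of $i$, and apply the induction hypothesis to both parts.

\emph{Guards.} A finite run of $r\guard C$ either has the duration and exit of
the run of $C$, or is satisfied and has the duration of the run of $r$. Runs of
the second kind share their verdict, so their exits have distinct joint states.
The corresponding runs of $r$ thus have distinct exits. The two kinds contribute
at most $\|C\|n$ and $\|r\|n$.

\emph{Chains.} Let the components be $E_1,\dots,E_k$. Cut each run of the family
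into its successive runs of components, and label each piece with the index of
its component and its exit. A label determines everything that the chain does
after that piece. In particular, it determines the remaining duration and the
exit of the chain. No label occurs twice in one run, because the remaining
duration decreases strictly. No label occurs in two runs, because their exits
differ. So, for each $i$, the pieces that belong to $E_i$ have pairwise distinct
exits. The total duration is at most $\sum_i\|E_i\|n=\|E\|n$. \qed
\end{proof}

\begin{theorem}[Cutoff]\label{thm:cutoff}
Let both machines be deterministic. If $C$ is satisfied or violated on their
interaction, this happens within $\|C\|\cdot n$ steps. For all coprime
$k,n\geq1$, the bound is attained by an instance with $\|C\|=k$ and $n$ joint
states.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:exits} to a single run. For the second claim take
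$\rec X.\,\top;\dots;\top;O_0(a);X$ with $k$ norms. Let $M_1$ have one state, in
which it attempts $a$. Let $M_0$ be a cycle of $n$ states that attempts $a$ in
all but the last. The duration is the least common multiple of $k$ and $n$. \qed
\end{proof}

\begin{theorem}[Deterministic parties]\label{thm:det}
For deterministic machines, \MC, \BL and \SC are decidable in polynomial time.
Over a fixed alphabet, \MC is decidable in time $O(|C|\cdot n)$ on a
random-access machine with words of logarithmic length.
\end{theorem}
\begin{proof}[sketch]
For \MC and \BL, execute the automaton of Lemma~\ref{lem:aut} for $\|C\|n$
steps. For the other claims, tabulate the run and the total score of every
subcontract from every joint state. See Appendix~\ref{app:det}. \qed
\end{proof}

\subsection{Nondeterministic Parties}\label{sec:nondet}

All our lower bounds use $\Sigma=\{a,b\}$ and machines of the following form.
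Party $1$ is a fixed machine $U$ with two states and all transitions allowed. It
outputs $\{b\}$ in its initial state and $\{a,b\}$ in the other. The \emph{bit}
$v_t$ of an interaction is $1$ if party $1$ attempts $a$ at position $t$, and
$0$ otherwise. Thus $v_0=0$, and the later bits are arbitrary.

Party $0$ is built from a complete deterministic finite automaton (DFA) $A$ over
$\{0,1\}$. The machine $M_A$ runs $A$ on the bits. It outputs $\{a\}$ in
accepting states and $\{a,b\}$ elsewhere. At position $t$ of an interaction of
$M_A\otimes U$:
\begin{itemize}
\item $O_1(a)$ is violated iff $v_t=0$, and $F_1(a)$ is violated iff $v_t=1$.
These violations blame party $1$ only.
\item $O_0(b)$ is violated iff $A$ accepts $v_0\cdots v_{t-1}$. This violation
blames party $0$ only.
\end{itemize}

A conjunction of loops without triggers or reparations can only impose a fixed
periodic timetable on the bits. The next lemma shows that this is enough to
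encode QBF.

\begin{lemma}[Periodic encoding]\label{lem:clock}
From a QBF $\Phi$ one can compute in polynomial time nonempty words
$y_1,\dots,y_g$ over $\{0,1,*\}$, and a DFA $A$ whose only accepting state is a
sink, such that:
\begin{enumerate}
\item At each position exactly one of the words $y_i^\omega$ has a bit. These
bits form a word $z\in0\{0,1\}^\omega$.
\item If $\Phi$ is true, then $A$ accepts some prefix of $z$.
\item If $\Phi$ is false, then $A$ accepts none of $u$, $u0$, $u1$, for any
prefix $u$ of $z$.
\end{enumerate}
\end{enumerate*}
\end{lemma}
\begin{proof}[sketch]
The word $z$ consists of rounds. In round $k$, the word $y_i^\omega$ supplies a
number that depends only on $k$ modulo the $i$th prime. These numbers are chosen
so that the leading bits of their sum, modulo a power of two, spell $k$. The DFA
adds them, and so sees all assignments in lexicographic order. This lets it
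evaluate $\Phi$ with polynomially many states. See Appendix~\ref{app:clock}.
\qed
\end{proof}

\begin{theorem}[Nondeterministic parties]\label{thm:pspace}
\MC, \BL and \SC are PSPACE-complete. They are hard already with two actions,
$M_0$ deterministic, and $M_1=U$.
\end{theorem}
\begin{proof}
For membership, guess a path of $M_0\otimes M_1$ step by step. Store the joint
state, the state from Lemma~\ref{lem:aut}, and for \SC the score capped at
$\theta$. Every finite path extends to an interaction. So this finds a
violation, a blame or a score of at least $\theta$ iff there is one, in
nondeterministic polynomial space.

For hardness, apply Lemma~\ref{lem:clock} and use $M_A\otimes U$. Let
$C_i=\rec X.\,N_0;\dots;N_{|y_i|-1};X$, where $N_j$ is $O_1(a)$, $F_1(a)$ or
$\top$ according as $y_i[j]$ is $1$, $0$ or $*$. Put
\[
D=\rec X.\,O_0(b);X,\qquad K=C_1\wedge\dots\wedge C_g\wedge D .
\]
For an interaction, let $t_0$ be the first position where party $0$ omits $b$,
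and let $t_1$ be the first position $t$ with $v_t\neq z_t$. Either may be
$\infty$. The contract $K$ is violated at $\min(t_0,t_1)$ if this is finite, and
never otherwise. Lemma~\ref{lem:clock} gives two facts.
\begin{itemize}
\item[(T)] If $\Phi$ is true, the interaction with bits $z$ has
$t_0<t_1=\infty$, and party $0$ omits $b$ at all positions from $t_0$ on.
\item[(F)] If $\Phi$ is false, every interaction has $t_0=t_1=\infty$ or
$t_1+1<t_0$.
\end{itemize}

No conjunction in $K$ is ever in conflict. Indeed, at position $t$ no running
norm is violated by the letter in which both parties attempt $b$, and both
attempt $a$ if $z_t=1$ and neither does otherwise. Hence $K$ blames party $0$
iff $t_0$ is finite and $t_0\leq t_1$. The score of party $0$ reaches $1$ under
the same condition. By (T) and (F), some interaction meets this condition iff
$\Phi$ is true. So \BL and \SC are PSPACE-hard.

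For \MC we give three contracts, all of which are needed later. For
$y_i[j]\neq*$, let $\beta_{ij}$ be $\neg a_1$ if $y_i[j]=1$ and $a_1$ if
$y_i[j]=0$. Define
\begin{align*}
r&=\sum_{i,j\,:\,y_i[j]\neq*}
 \bigl(\true^j;\beta_{ij}\;+\;(\true^{|y_i|})^+;\true^j;\beta_{ij}\bigr),\\
r'&=r+\neg b_0+(\true^+;\neg b_0).
\end{align*}
The language $L(r)$ consists of the words whose last bit disagrees with $z$.
Every word has such an extension, so neither expression ever fails. They match
at positions $t_1$ and $\min(t_0,t_1)$, respectively. Consider
\begin{equation}\label{eq:three}
\langle r'\rangle O_0(b),\qquad r\guard D,\qquad K\rep O_0(b).
\end{equation}
The first and the third are violated iff $\min(t_0,t_1)$ is finite and party $0$
omits $b$ at the next position. The second is violated iff $t_0<t_1$. By (T) and
(F), each of them is violated on some interaction iff $\Phi$ is true. Moreover,
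each such violation blames party $0$. \qed
\end{proof}

By Lemma~\ref{lem:aut}, a graph search decides \MC and \BL in time $2^{O(|C|)}$
times a polynomial in the input size. The exponent is optimal under the
exponential time hypothesis (ETH)~\cite{IP}, which implies that 3-SAT with $m$
variables cannot be solved in time $2^{o(m)}$ times a polynomial.

\begin{proposition}\label{prop:eth}
Under ETH, neither \MC nor \BL can be solved in time $2^{o(|C|)}n^{O(1)}$, even
with two actions.
\end{proposition}
\begin{proof}
Take a 3-CNF with $m$ variables and $\ell$ clauses. Let $A$ skip one bit and
then read $\ell$ blocks of $m$ bits. It enters an accepting sink if for every
$j$ the $j$th block satisfies the $j$th clause, and a rejecting sink otherwise.
It has $O(m\ell)$ states. The expression
\[
r=\true^+;\bigl((a_1;\true^{m-1};\neg a_1)+(\neg a_1;\true^{m-1};a_1)\bigr)
\]
never fails, and it matches at the first position $t>m$ with $v_t\neq v_{t-m}$.
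With $D$ as above, $r\guard D$ can therefore be violated iff $A$ accepts a word
with $\ell$ equal blocks, that is, iff the formula is satisfiable. Such a
violation blames party $0$, and the contract has size $O(m)$. \qed
\end{proof}

\subsection{Model Checking and Blame for Fragments}

We name the six operators $\op{and}$, $\op{seq}$, $\op{rep}$, $\op{trig}$,
$\op{guard}$ and $\op{rec}$. A set $\Omega$ of them determines the fragment of
contracts that use only operators from $\Omega$. Norms and regular expressions
are unrestricted, and the machines may be nondeterministic.

\begin{lemma}[Short violations]\label{lem:np}
If $\op{trig}\notin\Omega$ and $\{\op{seq},\op{rec}\}\not\subseteq\Omega$, then
\MC is in coNP and \BL is in NP. They are hard for these classes for each of
$\{\op{guard},\op{seq}\}$, $\{\op{guard},\op{rep}\}$ and
$\{\op{and},\op{rep}\}$.
\end{lemma}
\begin{proof}
Under the hypothesis, every loop has only reparation stages, so no loop is ever
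violated. We claim that the duration of a violated run is at most the number of
norms in the contract. If $\op{rec}\notin\Omega$, induction gives this bound for
all runs. If $\op{seq}\notin\Omega$, a violation of a reparation consists of a
violation of each operand, one after the other. A violation of a conjunction or
a guarded contract is a violation of an operand. So the claim again follows by
induction. It thus suffices to guess a path of length at most $|C|$ and to use
Lemma~\ref{lem:aut}.

For hardness, take a CNF with variables $x_1,\dots,x_m$ and $\ell$
non-tautological clauses. Let $A$ accept the words of length at least $m+2$, so
that party $0$ omits $b$ exactly from position $m+2$ on. We read
$v_1\cdots v_m$ as an assignment. Define
\[
(\alpha_{ji},N_{ji})=
\begin{cases}
(\neg a_1,\,O_1(a))&\text{if clause $j$ contains }x_i,\\
(a_1,\,F_1(a))&\text{if clause $j$ contains }\neg x_i,\\
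(\true,\,\bot)&\text{otherwise.}
\end{cases}
\]
The expression $r=\true^{m+4}+\sum_j(\true;\alpha_{j1};\dots;\alpha_{jm})$ has
duration $m+1$ if the assignment falsifies some clause, and $m+4$ otherwise.
Consider
\[
r\guard(\top;\dots;\top;O_0(b))\quad\text{and}\quad
r\guard(\bot\rep\dots\rep\bot\rep O_0(b)),
\]
with $m+2$ copies of $\top$ and of $\bot$. Both operands are violated with
duration $m+3$. So both contracts are violated iff the assignment is satisfying.

For the third fragment, let $G_j=\bot\rep N_{j1}\rep\dots\rep N_{jm}$ for
$1\leq j\leq\ell$. It is violated at position $m$ if clause $j$ is falsified,
and is satisfied otherwise. Let $G_0=\bot\rep\dots\rep\bot$ with $m+2$ norms.
Then $G=G_0\wedge\dots\wedge G_\ell$ is violated at position $m+1$ if the
assignment is satisfying, and at position $m$ otherwise. So $G\rep O_0(b)$ is
violated iff the assignment is satisfying. In all three contracts, every
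violation blames party $0$. \qed
\end{proof}

\begin{lemma}[Tractable fragments]\label{lem:nl}
\MC and \BL are in NL for each of $\{\op{seq},\op{rep},\op{rec}\}$,
$\{\op{and},\op{guard},\op{rec}\}$ and $\{\op{and},\op{seq}\}$. \MC is also in
NL for $\{\op{and},\op{seq},\op{rec}\}$.
\end{lemma}
\begin{proof}[sketch]
In the first fragment only one norm runs at a time, and in the second every run
has duration one. In the last two, the positions at which a norm runs are fixed
in advance. See Appendix~\ref{app:nl}. \qed
\end{proof}

\begin{theorem}[Classification]\label{thm:class}
For every set $\Omega$ of operators, the first applicable case below holds.
\begin{enumerate}
\item If $\Omega$ includes $\{\op{trig}\}$, $\{\op{guard},\op{seq},\op{rec}\}$
or $\{\op{and},\op{rep},\op{seq},\op{rec}\}$, then \MC and \BL are
PSPACE-complete.
\item If $\Omega$ includes $\{\op{guard},\op{seq}\}$, $\{\op{guard},\op{rep}\}$
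or $\{\op{and},\op{rep}\}$, then \MC is coNP-complete and \BL is NP-complete.
\item If $\Omega=\{\op{and},\op{seq},\op{rec}\}$, then \MC is in NL and \BL is
PSPACE-complete.
\item Otherwise both problems are in NL.
\end{enumerate}
\end{theorem}
\begin{proof}
The three contracts in~\eqref{eq:three} lie in the three fragments of case~1, in
that order, and each gives hardness of both problems. Membership follows from
Theorem~\ref{thm:pspace}.

In case~2 we have $\op{trig}\notin\Omega$ and
$\{\op{seq},\op{rec}\}\not\subseteq\Omega$, since otherwise case~1 would apply.
So Lemma~\ref{lem:np} gives both bounds.

Case~3 follows from Lemma~\ref{lem:nl} and from Theorem~\ref{thm:pspace}, whose
contract $K$ lies in this fragment.

In case~4 we have $\op{trig}\notin\Omega$. If $\op{guard}\in\Omega$, then
$\Omega\subseteq\{\op{and},\op{guard},\op{rec}\}$. If neither $\op{guard}$ nor
$\op{and}$ is in $\Omega$, then
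$\Omega\subseteq\{\op{seq},\op{rep},\op{rec}\}$. In the remaining situation,
$\Omega$ contains $\op{and}$ and is a proper subset of
$\{\op{and},\op{seq},\op{rec}\}$, so it is included in $\{\op{and},\op{seq}\}$
or in $\{\op{and},\op{rec}\}$. Lemma~\ref{lem:nl} covers all of these. \qed
\end{proof}

The four cases contain $37$, $11$, $1$ and $15$ sets, respectively.

\section{Related Work}\label{sec:related}

\textbf{Deontic logics.} The logic, its notions of blame and conflict, and the
automaton behind Lemma~\ref{lem:aut} are due to Kharraz et al.~\cite{KASL}.
Contract automata~\cite{APSS} give an earlier operational account of two-party
contracts, and conflicts in their timed variant are studied in~\cite{AP}. In
those models the automaton is the input, so the cost of obtaining it from a
formula does not arise.

\smallskip\noindent
\textbf{Multi-agent systems.} The complexity of responsibility has been studied
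for causal models~\cite{CH}, for strategies with finite-trace temporal
goals~\cite{DLPP}, and for states of transition systems~\cite{Baier}. These
notions compare what happened with what could have happened. Blame in \cdl is
read from the violated norms, and our PSPACE lower bound for it comes from the
order in which violations occur.

\smallskip\noindent
\textbf{Model checking.} PSPACE-completeness and the study of operator fragments
are familiar from linear temporal logic (LTL)~\cite{SC,Bauland}. Checking a
single ultimately periodic word is the path problem of Markey and
Schnoebelen~\cite{MS}, and our tabulation follows the usual labelling algorithm
for it. What is particular to \cdl is that the time of a verdict matters to the
enclosing contract. Lemma~\ref{lem:exits} controls these times.

\smallskip\noindent
\textbf{Lower bound techniques.} Prime periods, and expressions that describe
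the errors in a word, go back to Stockmeyer and Meyer~\cite{SM}. Cai and
Furst~\cite{CF} showed that polynomial space can be simulated by clocked rounds
that pass on very little memory. G\"oller and Lohrey~\cite{GL} combined that
principle with conversion from Chinese remainder representation to prove
PSPACE-hardness results for one-counter processes. Lemma~\ref{lem:clock} follows
their plan. Its use of rounded fractions is borrowed from work on
division~\cite{HAB}. Austin et al.~\cite{ABMT} evaluate QBF using the binary
digits of elapsed time, in temporal graphs whose edges are specified by
Presburger formulas. In our setting the digits must be recovered from explicitly
listed periods.

\section{Conclusions}\label{sec:conclusion}

For two explicitly given deterministic parties, \cdl contracts can be analysed
in polynomial time, and a simulation of $\|C\|\cdot n$ steps is a complete test
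for violation and blame. With nondeterminism the problems are PSPACE-complete,
and Theorem~\ref{thm:class} shows which operators are responsible. It also shows
that tractable model checking does not guarantee tractable blame analysis.

We have not classified \SC by fragments, and we have not considered restricted
regular expressions or the synthesis of strategies. It would also be useful to
know how the cutoff grows when the parties make only a bounded number of
nondeterministic choices.

\appendix

\section{Proof of Lemma~\ref{lem:aut}}\label{app:aut}

We define the states and the step function by structural induction.
\begin{itemize}
\item A norm has one state, and a step returns its verdict.
\item A state of an expression $r$ is a nonempty set of states of $A_r$,
initially the $\varepsilon$-closure of the initial state. A step computes the
$\varepsilon$-closed successor set. It returns a match if this set contains the
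final state, a failure if it is empty, and the set otherwise.
\item A state of a conjunction holds a state for each operand that is not yet
satisfied. A step advances these operands. It returns a violation if one of them
does. Otherwise it drops the satisfied ones, and returns satisfaction if none
remains.
\item A state of $r\guard C$ holds states of $r$ and $C$, and a step advances
both. It returns satisfaction if $r$ ends. Otherwise it returns the verdict of
$C$ if there is one, and the new pair if there is none.
\item A state of a chain holds a state of one component. A step advances that
component. If the component ends, the step returns the verdict of the chain or
the initial state of the next component, as prescribed in
Section~\ref{sec:logic}.
\end{itemize}
Conjunctions and guards start with both parts in their initial states. Chains
start in the initial state of their first component.

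The clause for expressions is correct by the defining property of $A_r$. Each
other clause is the corresponding semantic rule applied to one letter. By
induction, the automaton returns the right verdict at the right position.

A state is determined by one bit for each norm, which says whether it is
running, and by one set for each expression, which is empty if it is not
running. This takes $O(|C|)$ bits. A step visits and initialises each subcontract
at most once, so it takes polynomial time.

Verdicts do not depend on blame or on conflicts. We can therefore test whether a
running conjunction is in conflict by trying its step on every letter of
$\Gamma$. Once conflicts and verdicts are known, one bottom-up pass yields the
blamed parties and the charges. \qed

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

By Theorem~\ref{thm:cutoff} and Lemma~\ref{lem:aut}, a simulation of $\|C\|n$
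steps decides \MC and \BL in polynomial time.

\paragraph{The bound $O(|C|\cdot n)$.} For every subcontract, every trigger or
guard expression, and every joint state $x$, we record the duration and exit of
the run from $x$, or the fact that it is infinite. By Lemma~\ref{lem:exits},
finite durations fit into a constant number of words. We fill the table bottom
up.

For a norm, a conjunction, a guarded contract or a contract $\sigma(C')$, an
entry follows in constant time from at most two earlier entries.

For a loop with $k$ stages, consider the $kn$ pairs $(i,x)$, meaning that the
$i$th head starts from $x$. By the entry of that head, each pair runs forever,
ends the loop, or has one successor pair. A memoised traversal of this graph
computes all entries in time $O(kn)$. Pairs that lead into a cycle give infinite
runs.

For an expression $r$ we use the graph $H_r$ from Lemma~\ref{lem:exits}. Over a
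fixed alphabet it is built in time $O(|r|n)$. A backward breadth-first search
with weights $0$ and $1$ gives the least weight of a path to a final vertex. The
vertices that reach no final vertex form a set closed under successors. We
contract the strongly connected components of this set. The path weights from a
vertex are unbounded iff it reaches a component containing an edge of weight
$1$. For the other vertices, the greatest weight is computed in reverse
topological order. In both searches we carry along the joint state at the end of
an optimal path. The exit has this joint state in the case of a match, and its
successor in the case of a failure. All of this is linear in the size of $H_r$.

Summing over the syntax tree gives $O(|C|\cdot n)$.

\paragraph{Scores.} Let $T(E,x)\in\mathbb N\cup\{\infty\}$ be the sum of all
charges for $p$ in the run of $E$ from $x$. It is $0$ for expressions. If the
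run is finite, it has at most $|C|n$ steps, and we compute $T(E,x)$ by
simulation. Suppose that it is infinite.

If $E=C_1\wedge C_2$, then neither operand is violated. Also, $E$ is never in
conflict, since a conflict forces a violation. Hence
$T(E,x)=T(C_1,x)+T(C_2,x)$.

If $E=r\guard C'$, then $r$ never ends, and $T(E,x)=T(C',x)$.

If $E$ is a chain, then $T(E,x)$ is the sum of the values $T(E_i,x')$ over the
successive pairs $(i,x')$ of a component and its starting state. There are at
most $|C|n$ distinct pairs, and each determines the next. If the sequence stops
at a component that runs forever, we add up its terms. Otherwise it is
ultimately periodic. The sum is then $\infty$ if the period contains a positive
term, and is the sum over the initial part if it does not.

Each finite value is thus at most $|C|^2n$, or is a sum of at most $|C|n$ values
for proper parts of $E$. So it has $O(|C|\log(|C|n))$ bits, and the table is
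computed in polynomial time. Finally, we compare $\theta$ with the value for $C$
and the initial joint state. \qed

\section{Proof of Lemma~\ref{lem:clock}}\label{app:clock}

Let $\Phi=Q_1x_1\cdots Q_mx_m\,\varphi$, where $m\geq1$ and $\varphi$ has
$\ell\geq1$ clauses. We identify an assignment $x_1\cdots x_m$ with a number
below $2^m$, with $x_1$ as its most significant bit.

\paragraph{A counter from short periods.} Put $g=2m+1$ and $\kappa=2m+2$. Let
$\pi_1,\dots,\pi_g$ be the first $g$ primes. They are $O(g\log g)$, and their
product $\Pi$ is at least $2^{2m+1}$. Let $c=\lceil\Pi/2^m\rceil$. Choose
$0\leq c_i<\pi_i$ with $c_i\,\Pi/\pi_i\equiv c\pmod{\pi_i}$. By the Chinese
remainder theorem, $\sum_ic_i/\pi_i$ and $c/\Pi$ differ by an integer. For
$k\in\mathbb N$ define
\[
f_i(k)=\Bigl\lceil2^\kappa\,\frac{(c_ik)\bmod\pi_i}{\pi_i}\Bigr\rceil
\bmod2^\kappa .
\]
This number has $\kappa$ bits and depends only on $k\bmod\pi_i$. The table of
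its values is computable in polynomial time, and $f_i(0)=0$.

We claim that, for $0\leq k<2^m$, the leading $m$ of the $\kappa$ bits of
$\sum_if_i(k)\bmod2^\kappa$ spell $k$. Indeed, the sum is congruent modulo
$2^\kappa$ to the integer
\[
Y=2^\kappa kc/\Pi+\eta,
\]
where $\eta\in[0,g)$ is the total rounding error. We have
$\Pi/2^m\leq c<\Pi/2^m+1$, as well as $2^\kappa k/\Pi<2^{m+1}$ and
$g\leq2^{m+1}$. Therefore
\[
2^{m+2}k\;\leq\;Y\;<\;2^{m+2}k+2^{m+1}+2^{m+1}\;=\;2^{m+2}(k+1)\;\leq\;2^\kappa ,
\]
which proves the claim.

\paragraph{The words.} The word $z$ consists of \emph{rounds} $k=0,1,2,\dots$,
each made of $\ell$ identical \emph{passes}. A pass of round $k$ has $\kappa$
columns. For $h=0,\dots,\kappa-1$, column $h$ lists the bits of weight $2^h$ of
$f_1(k),\dots,f_g(k)$. A round has length $R=\ell\kappa g$.

The bit at a position $t\equiv i-1\pmod g$ comes from $f_i$, and depends only on
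$t\bmod R\pi_i$. Let $y_i$ be the prefix of $z$ of length $R\pi_i$, with the
bits at all other positions replaced by $*$. As $f_1(0)=0$, property~1 holds.

\paragraph{Evaluating $\Phi$ in one sweep.} Let $\val(x_1\cdots x_j)$ be the
truth value of $\Phi$ when its first $j$ variables are fixed. A truth value
\emph{decides} $j$ if it is true and $Q_j=\exists$, or false and $Q_j=\forall$.
The following procedure starts at $x=0^m$.
\begin{quote}
Let $\tau=\varphi(x)$. Find the largest $i$ such that $x_i=0$ and $\tau$ does
not decide $i$. If there is none, return $\tau$. Otherwise continue with
$x_1\cdots x_{i-1}10^{m-i}$.
\end{quote}
The new assignment is the least one above $x$ whose $i$th bit is $1$. In
particular, the procedure terminates.

Its invariant is that, for every $j$ with $x_j=1$, the value
$\val(x_1\cdots x_{j-1}0)$ does not decide $j$. This holds initially. Consider
an iteration, and put $i=0$ if no index is found. We show
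$\val(x_1\cdots x_j)=\tau$ for $j=m,m-1,\dots,i$. The case $j=m$ is clear.
Suppose that it holds for some $j>i$. If $x_j=1$, the invariant gives
$\val(x_1\cdots x_{j-1})=\tau$. If $x_j=0$, then $\tau$ decides $j$ by the
choice of $i$, with the same conclusion. So for $i=0$ the returned value is that
of $\Phi$. For $i>0$, the value $\val(x_1\cdots x_{i-1}0)=\tau$ does not decide
$i$, and the invariant holds for the new assignment.

\paragraph{The automaton.} The DFA $A$ stores its position within the round. In
each pass it adds the $g$ numbers column by column, starting with carry $0$. The
carry is below $g$, so the running column sum is below $2g$. By the claim, the
last $m$ columns of a pass in round $k<2^m$ produce the bits $x_m,\dots,x_1$ of
$k$, one at a time.

The automaton does not store this assignment. It uses the $j$th pass to evaluate
the $j$th clause, and so obtains $\varphi(x)$ with two flags. It also records
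the largest existential index and the largest universal index at which $x$ is
$0$, where they exist. At the end of the round, these data determine the outcome
of an iteration of the procedure on $x$.

Between rounds, $A$ keeps an awaited index $i\in\{0,\dots,m\}$, initially $0$.
If $i>0$, it records $x_i$ during the round. At the end of a round with $i>0$
and $x_i=0$, it keeps $i$ and does nothing else. At the end of any other round,
it performs the iteration and stores the index found. On $z$, it therefore
performs exactly the iterations of the procedure, all within the first $2^m$
rounds.

If the procedure returns false, $A$ enters a rejecting sink. If it returns true,
$A$ enters a non-accepting state $q$, from which both bits lead to the accepting
sink. There is no other way into that sink. This gives property~2. If $\Phi$ is
false, no prefix of $z$ leads to $q$ or to the accepting sink, which gives
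property~3.

A state of $A$ consists of a constant number of registers of polynomial range.
So $A$ has polynomial size and is computable in polynomial time. \qed

\section{Proof of Lemma~\ref{lem:nl}}\label{app:nl}

Since NL${}={}$coNL, for \MC it suffices to search for a violation. A joint
state, a letter and a pointer into $C$ each take logarithmic space.

\paragraph{The fragment $\{\op{seq},\op{rep},\op{rec}\}$.} Exactly one norm runs
at each position of a run. From its verdict, a walk in the syntax tree finds the
next norm or the verdict of $C$. If $C$ is violated, it blames the same parties
as the last norm. So we guess a path of $M_0\otimes M_1$ and maintain a pointer
to the running norm.

\paragraph{The fragment $\{\op{and},\op{guard},\op{rec}\}$.} There are no
stages, hence no loops, and every run has duration one. Call a guard expression
\emph{open} on a letter $e$ if it neither matches nor fails on $e$. This is a
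Boolean combination of reachability questions in Thompson's automaton, where
satisfiability of an atom is tested by enumerating $\Gamma$. So it is in NL.

By induction, $e$ violates a subcontract $C'$ iff it violates some norm of $C'$
such that all guards above that norm within $C'$ are open on $e$. By enumerating
$\Gamma$, we can thus test in NL whether a conjunction is in conflict. Finally,
$C$ blames $p$ on $e$ iff some norm blames $p$ on $e$, all guards above it are
open, and no conjunction above it is in conflict. We apply these tests to the
letter of the initial joint state.

\paragraph{The fragment $\{\op{and},\op{seq},\op{rec}\}$.} Define $\len(N)=1$,
$\len(C_1;C_2)=\len(C_1)+\len(C_2)$ and
$\len(C_1\wedge C_2)=\max(\len(C_1),\len(C_2))$, and let loops have length
$\infty$. Then $\len(C')=\infty$ iff $C'$ contains a loop. Otherwise $\len(C')$
is the largest number of norms met by a traversal of $C'$ that enters both
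operands of each sequence and one operand of each conjunction. So
$\len(C')\geq j$ is an NL property, and an NL algorithm can determine
$\len(C')$.

We \emph{schedule} nodes of the syntax tree at positions as follows.
\begin{itemize}
\item The root is scheduled at $0$.
\item If $C_1\wedge C_2$ is scheduled at $t$, so are $C_1$ and $C_2$.
\item If $C_1;C_2$ is scheduled at $t$, so is $C_1$. If $\len(C_1)$ is finite,
then $C_2$ is scheduled at $t+\len(C_1)$.
\item If $\rec X.B$ or its variable $X$ is scheduled at $t$, so is $B$.
\end{itemize}
Let $t^*$ be the least position whose letter violates a norm scheduled there. We
claim that $C$ is violated at $t^*$ if it exists, and otherwise has duration
$\len(C)$ and is not violated. Moreover, as long as $C$ runs, its running norms
are the scheduled ones.

This follows by structural induction. All norms of a contract are scheduled
before its length has elapsed. Every operator of the fragment passes a violation
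upwards at once. A head that is not violated hands over control after exactly
its length. These facts give the claim for conjunctions and sequences, and for a
loop we apply them to its successive heads.

Hence $C$ is violated iff some scheduled norm is violated, whether or not it is
the first. The algorithm guesses one derivation in the scheduling rules, keeping
only the current node and the current joint state. When the derivation advances
by $\len(C_1)\leq|C|$ positions, it guesses that many steps of $M_0\otimes M_1$.
It accepts if it reaches a norm that the current letter violates. So \MC is in
NL.

\paragraph{The fragment $\{\op{and},\op{seq}\}$.} It remains to treat \BL.
Without loops, each norm is scheduled at exactly one position, which is below
$|C|$. This position is the sum of $\len(C_1)$ over the sequences $C_1;C_2$ that
have the norm in $C_2$, so an NL algorithm can determine it.

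We guess a path while counting positions, and stop at the first position $t$ at
which a scheduled norm is violated. We reject if there is none below $|C|$. A
running conjunction is in conflict at $t$ iff every letter violates some norm
below it that is scheduled at $t$. We accept iff some norm scheduled at $t$
blames $p$ and no conjunction above it is in conflict. \qed

\end{document}
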